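# The Information Retained by the Best Working Order for Nominal Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal response can be analyzed with an ordinal model once a working order of its categories has been selected. We determine how much predictive information this can lose. Suppose the $d$ covariates are normal within categories with a common covariance matrix, so that the baseline-category logit model is correct. Let $\mathcal I$ be the mutual information between response and covariates. For any number, frequencies and locations of the categories, we prove that the main-effects continuation-ratio logit model, with category-specific slopes and its best order, retains at least $\frac{d+1}{2d}\mathcal I-2d-7$ nats. The fraction $(d+1)/(2d)$ is sharp for every $d$. The same model also retains at least $\frac27\mathcal I-1$ nats, whatever the dimension. As $\mathcal I\to\infty$ with $d$ fixed, the worst-case fraction is $1/d$ for the cumulative logit model with its best order, and zero for the continuation-ratio model with a random order. Orders achieving the guarantees are found by convex minimization and sorting.

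## 1. Introduction

Many categorical responses, such as species, occupations or product choices, have no natural order. For a response $Y\in\{1,\ldots,J\}$ and covariates $x\in\mathbb R^d$, let $q_j(x)$ be the probability that a model assigns to category $j$. The usual model for a nominal response is
$$
\log\frac{q_j(x)}{q_J(x)}=a_j+\beta_j^Tx,\qquad\text{baseline-category.}\tag{1.1}
$$
Given an order, that is, a permutation $\sigma$ of the categories, one may instead use
$$
\log\frac{q_{\sigma(1)}(x)+\cdots+q_{\sigma(j)}(x)}{q_{\sigma(j+1)}(x)+\cdots+q_{\sigma(J)}(x)}=a_j+\beta_j^Tx,\qquad\text{cumulative,}\tag{1.2}
$$
$$
\log\frac{q_{\sigma(j)}(x)}{q_{\sigma(j+1)}(x)}=a_j+\beta_j^Tx,\qquad\text{adjacent-categories,}\tag{1.3}
$$
$$
\log\frac{q_{\sigma(j)}(x)}{q_{\sigma(j+1)}(x)+\cdots+q_{\sigma(J)}(x)}=a_j+\beta_j^Tx,\qquad\text{continuation-ratio,}\tag{1.4}
$$
for $j=1,\ldots,J-1$. A model has proportional odds (*po*) if its slopes are equal, and nonproportional odds (*npo*) if they are free.

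Wang and Yang (2025) proposed selecting $\sigma$ by the AIC or BIC. They identified equivalent orders, as did Peyhardi et al. (2015), and proved that a true order asymptotically attains the maximal average log-likelihood. They also recommended selecting a *working order* when no true order exists. Their evidence for this was empirical. A continuation-ratio npo model with a working order fitted their police data best, and remained competitive on large samples simulated from (1.1). Ni (2022) used working orders with the cumulative model.

Model (1.4) is also used, under the name logistic stick breaking, as a computationally convenient substitute for (1.1) (Linderman et al., 2015). Zhang and Zhou (2018) inferred its order from data, and observed that the model may be too restrictive even with a suitable order. The closest theory that we know is that of Daniely et al. (2012). They proved that, for classification error, linear multiclass rules are strictly richer than trees of linear classifiers. They also showed that randomly labeled balanced trees perform poorly when $J\gg d$. These results give no guarantee for the best order, and do not say how large its loss can be.

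In this paper, we ask whether a good working order always exists. We work under the normal discrimination model
$$
P(Y=j)=w_j>0,\qquad X\mid Y=j\sim N_d(\mu_j,\Sigma),\tag{1.5}
$$
with $\Sigma$ positive definite. This is the classical setting in which (1.1) holds exactly. We impose no condition on $J$, the $w_j$ or the $\mu_j$. We measure a model $q$ by its *gain*
$$
G(q)=E\log\{q_Y(X)/w_Y\},
$$
which is the reduction in cross-entropy loss obtained by using the covariates. The true model has the largest gain, namely the mutual information $\mathcal I=I(Y;X)$. The difference $\mathcal I-G(q)$ is the average Kullback–Leibler divergence from the true model to $q$.

Our findings have three parts. First, some order always allows the continuation-ratio npo model to retain the fraction $(d+1)/(2d)$ of $\mathcal I$, up to the additive constant $2d+7$ (Section 2). Second, no order does better, up to an additive constant, when the category means fill a $d$-dimensional region (Section 3). Third, both the type of logit and the selection of the order matter (Section 4).

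Table 1 collects the results. The *guaranteed fraction* of a model is the limit, as $a\to\infty$, of the infimum of (largest gain)$/\mathcal I$ over all distributions (1.5) in dimension $d$ with $\mathcal I\ge a$. For a random order, the largest gain is averaged over the orders.

**Table 1.** Guaranteed Fraction of Information under (1.5)

| Logit model | Order | Fraction | Theorems |
|---|---|---|---|
| Continuation-ratio npo | Best | $(d+1)/(2d)$ | 2.1, 3.1, 4.1 |
| Continuation-ratio npo | Uniformly random | $0$ | 4.1 |
| Continuation-ratio po | Best | $1/d$ | 2.3, 4.1 |
| Cumulative po | Best | $1/d$ | 2.3, 4.1 |
| Adjacent-categories po, baseline-category po | Best | At most $1/d$ | 4.1 |

Two models are omitted. The adjacent-categories npo model is a reparameterization of (1.1). A cumulative npo model that gives nonnegative probabilities on all of $\mathbb R^d$ must have equal slopes.

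## 2. Information Retained by the Best Order

All four models are invariant under invertible affine transformations of $x$, so we take $\Sigma=\mathbf I_d$. Then $X=M+Z$, where $M=\mu_Y$ and $Z$ is standard normal and independent of $Y$. Logarithms are natural, and $h$ denotes differential entropy.

### 2.1 Nonproportional odds (npo) models

Let $G_\sigma$ be the largest gain of a continuation-ratio npo model with order $\sigma$, and let $G^*=\max_\sigma G_\sigma$.

**Theorem 2.1.** *Under (1.5), for all $d$, $J$, $w_j$ and $\mu_j$,*
$$
G^*\ \ge\ \frac{d+1}{2d}\,\mathcal I-2d-7 .
$$

With one covariate, imposing the best order therefore costs a bounded amount, however many categories there are. The fraction is $3/4$ for two covariates and $2/3$ for three, and it always exceeds $1/2$.

The additive term in Theorem 2.1 grows with $d$. The next bound does not involve the dimension.

**Theorem 2.2.** *Under (1.5), for all $d$, $J$, $w_j$ and $\mu_j$,*
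$$
G^*\ \ge\ \tfrac27\,\mathcal I-1 .
$$

Both guarantees carry over to the selection procedure of Wang and Yang (2025).

**Corollary 1.** *Fix a distribution (1.5) and take $N$ independent observations from it. Let $\hat q_N$ be the continuation-ratio npo model fitted by maximum likelihood, with its order selected by the AIC or BIC. Then $G(\hat q_N)\to G^*$ almost surely as $N\to\infty$.*

All proofs are in the Supplementary Material.

### 2.2 Construction of the order

Given an order, write $k\succeq j$ if category $k$ equals $j$ or comes after it. The first lemma eliminates the intercepts.

**Lemma 1.** *For any order and any $c_1,\ldots,c_J\in\mathbb R^d$, there is a continuation-ratio model with that order, and with slope $c_j$ in the logit of each nonfinal category $j$, whose gain is at least*
$$
-\sum_j w_j\log\sum_{k\succeq j}w_k e^{c_j^T(\mu_k-\mu_j)}-\frac12\sum_jw_j\|c_j\|^2-1 .\tag{2.1}
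$$

Thus we want moderate slopes $c_j$ along which most later means lie well below $\mu_j$. This suggests sorting the categories by decreasing values of a convex function of their means, and using its gradients as slopes. The difficulty is to adapt the function to an arbitrary configuration of means. We do so with an artificial covariate $U$ of prescribed distribution.

Let $B$ be either $\mathbb R^d$ or a ball centered at the origin. For $t>0$, let $Q$ be $N_d(0,t^2\mathbf I_d)$ conditioned on $B$. For $f_1,\ldots,f_J\in\mathbb R$, put
$$
g(u)=\log\sum_kw_ke^{\mu_k^Tu-f_k},\qquad r_j(u)=e^{\mu_j^Tu-f_j-g(u)} .\tag{2.2}
$$

**Lemma 2.** *The convex function $(f_1,\ldots,f_J)\mapsto\int g\,dQ+\sum_jw_jf_j$ attains its minimum. At a minimizer, $\int r_j\,dQ=1$ for every $j$.*

Fix a minimizer. Given $Y=j$, draw $U$ from $r_j\,dQ$, independently of $Z$. Because $\sum_jw_jr_j=1$, the marginal distribution of $U$ is $Q$, and $P(Y=j\mid U=u)=w_jr_j(u)$. So $Y$ follows a baseline-category model in $U$ with the same slopes as in $X$, and only the intercepts change. Define
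$$
f(x)=\log\int e^{x^Tu-g(u)}\,dQ(u),\qquad b_j=E(U\mid Y=j).\tag{2.3}
$$
Then $f$ is convex, $f(\mu_j)=f_j$ and $\nabla f(\mu_j)=b_j$. Every gradient of $f$ is the mean of a distribution on $B$, and hence lies in $B$.

**Lemma 3.** *Let $K=I(Y;U)$, $\Delta=I(Y;X\mid U)$ and $\delta=\frac d2\log(2\pi et^2)-h(Q)$. Then*
$$
\mathcal I\le K+\Delta,\qquad \Delta\le\max(1,t^{-2})\,(K+\delta).
$$

When $t=1$ and $B=\mathbb R^d$, Lemma 3 says that $U$ carries at least half as much information as $X$. Sorting by $f$ recovers the information in $U$, up to a term of order $d$. Adding a suitable linear function to $f$ recovers a further fraction $1/d$ of the remainder. This accounts for the fraction $\frac12+\frac1{2d}$.

Explicitly, take $t=1$ and let $B$ have radius $R=\sqrt{2d}$. With $e_1,\ldots,e_d$ the coordinate vectors, put
$$
v_1=(R+1)e_1,\qquad v_i=v_1+e_i\ \ (i\ge2),\qquad \varphi_i(x)=f(x)+v_i^Tx .\tag{2.4}
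$$
Let $\sigma_i$ list the categories by decreasing $\varphi_i(\mu_j)$, breaking ties arbitrarily. The proof of Theorem 2.1 shows that one of $\sigma_1,\ldots,\sigma_d$ satisfies its bound. Thus $d$ candidates suffice, out of $J!$ orders.

The joint distribution of $(M,U)$ is an entropic optimal transport coupling, and Lemma 2 is the standard existence statement for its potentials (Léonard, 2014). Entropic transport with a normal marginal has recently been compared with rate-distortion integrals (Liu, 2026) and with integrated estimation errors (arXiv:2612.49174). We do not use those comparisons. Lemma 3 rests on the reverse log-Sobolev inequality of Artstein-Avidan et al. (2012).

### 2.3 Proportional odds (po) models

A po model uses only one linear combination of the covariates. It still has a guarantee.

**Theorem 2.3.** *Under (1.5), the continuation-ratio po model and the cumulative po model each attain a gain of at least $\mathcal I/d-3$ with a suitable order.*

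## 3. Optimality of the Fraction

We now bound the gain from above, for all orders and all parameter values. The obstruction is geometric.

**Lemma 4.** *Let $z_1,\ldots,z_m$ lie in a ball of radius $L\ge1$ in $\mathbb R^d$. Suppose there are unit vectors $u_1,\ldots,u_{m-1}$ with $u_i^T(z_i-z_k)\ge1$ whenever $i<k$. Then $m\le9\cdot4^dL^{(d+1)/2}$.*

The exponent comes from caps of depth $1$ and width $\sqrt L$, a scale familiar from the approximation of convex bodies (Dudley, 1974). Informally, a ball has about $L$ layers, each with about $L^{(d-1)/2}$ such caps. Lemma 4 concerns exact separation by hyperplanes. A random selection of categories transfers it to logistic probabilities with arbitrary slopes.

**Theorem 3.1.** *Suppose (1.5) holds with $\Sigma=\mathbf I_d$, and the means lie in a ball of radius $L\ge1$. Then, for all $J$ and $w_j$,*
$$
G^*\le\frac{d+1}2\log L+2d+5 .
$$

Means that fill such a ball carry about $d\log L$ nats. For all such configurations, the upper and lower bounds agree up to an additive constant.

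**Corollary 2.** *In the setting of Theorem 3.1, suppose $\mathcal I\ge d\log L-c$ for some $c\ge0$. Then*
$$
\Big|G^*-\frac{d+1}{2d}\,\mathcal I\Big|\le c+2d+7 .
$$

## 4. Examples and Extensions

### 4.1 Categories on a grid

A single family of examples supplies every upper bound in Table 1.

**Theorem 4.1.** *Suppose (1.5) holds with $\Sigma=\mathbf I_d$ and $J=n^d$ equally likely categories, whose means are the points of $\{1,\ldots,n\}^d$. Then:*

1. *$d\log n-2d\le\mathcal I\le d\log n$.*
2. *$G^*=\frac{d+1}2\log n+O(1)$, where the bound on the remainder depends only on $d$.*
3. *Every po model (1.1)–(1.4), with any order, has gain at most $\log n$.*
4. *The average of $G_\sigma$ over all $J!$ orders is at most $3d+1$.*

In part 4, the parameters are optimized separately for each order. Even so, the average gain stays bounded as the grid grows, whereas the gain of the best order diverges.

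### 4.2 Nonnormal covariates

The fraction in Theorem 2.1 requires neither normality nor the correctness of (1.1). It is enough that the categories have comparable spread and sub-Gaussian tails.

**Corollary 3.** *Suppose that, given $Y=j$, the vector $X$ has mean $\mu_j$ and a density bounded by $\kappa^d$, and that $E\{e^{c^T(X-\mu_j)}\mid Y=j\}\le e^{\|c\|^2/2}$ for all $c\in\mathbb R^d$. Then*
$$
G^*\ge\frac{d+1}{2d}\,I(Y;X)-d\log(6\kappa)-2d-7 .
$$

### 4.3 When no working order helps

A dimension-free guarantee such as Theorem 2.2 does need some assumption on the covariates. Model (1.1) alone is not enough.

**Theorem 4.2.** *Let $d=J\ge3$. Let $X$ have the spherically symmetric Cauchy distribution with scale $s$, and let $P(Y=j\mid X=x)\propto e^{x_j}$. Then $I(Y;X)\to\log J$ as $s\to\infty$, but $G^*\le(2\log2)/J$ for every $s>0$.*

## 5. Discussion

Under (1.5), our results support the recommendation of Wang and Yang (2025) and identify its limits. If an ordinal model is to be used for a nominal response with several covariates, the continuation-ratio npo model has the best guarantee in Table 1. That guarantee depends on selecting the order. On the other hand, for $d\ge2$, even the best order can lose $\frac{d-1}{2d}\log J-O(1)$ nats per observation. No method of ordering makes linear logistic stick breaking an equivalent substitute for (1.1).

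These are results about many categories. The inequalities hold for every $J$, but $\mathcal I\le\log J$, so they are uninformative for the four or five categories of a typical ordinal scale. We have not tried to optimize the additive constants. The bounds also concern approximation error only. In a small sample, a parsimonious po model may still predict best.

One constant remains undetermined. Consider the fractions $c$ for which $G^*\ge c\,\mathcal I-C$ holds under (1.5) in all dimensions, with $C$ independent of $d$. Theorems 2.2 and 4.1 place their supremum between $2/7$ and $1/2$. We have not been able to decide whether it equals $1/2$.

## References

Artstein-Avidan, S., Klartag, B., Schütt, C. and Werner, E. (2012). Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *Journal of Functional Analysis* **262**, 4181–4204.

Caglar, U., Fradelizi, M., Guédon, O., Lehec, J., Schütt, C. and Werner, E. M. (2016). Functional versions of $L_p$-affine surface area and entropy inequalities. *International Mathematics Research Notices* **2016**, 1223–1250. arXiv:1402.3250.

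Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. 2nd edition. Wiley.

Daniely, A., Sabato, S. and Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. *Advances in Neural Information Processing Systems* **25**. arXiv:1205.6432.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10**, 227–236.

*Integrated minimum mean-square error and entropic optimal transport.* Preprint, arXiv:2612.49174.

Kolchinsky, A. and Tracey, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy* **19**, 361.

Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems* **34**, 1533–1574.

Linderman, S. W., Johnson, M. J. and Adams, R. P. (2015). Dependent multinomial models made easy: Stick breaking with the Pólya-gamma augmentation. *Advances in Neural Information Processing Systems* **28**.

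Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

Ni, Y. (2022). Bivariate causal discovery for categorical data via classification with optimal label permutation. *Advances in Neural Information Processing Systems* **35**. arXiv:2209.08579.

Peyhardi, J., Trottier, C. and Guédon, Y. (2015). A new specification of generalized linear models for categorical responses. *Biometrika* **102**, 889–906.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wang, T. and Yang, J. (2025). Identifying the most appropriate order for categorical responses. *Statistica Sinica* **35**, 411–430. arXiv:2206.08235.

Zhang, Q. and Zhou, M. (2018). Permuted and augmented stick-breaking Bayesian multinomial regression. *Journal of Machine Learning Research* **18**. arXiv:1612.09413.

---

# Supplementary Material

Write $\rho(\eta)=e^\eta/(1+e^\eta)$, and let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence. We use the chain rule for mutual information and the maximum entropy property of the normal distribution (Cover and Thomas, 2006), together with the following three facts.

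*Reverse log-Sobolev inequality.* Let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, and let $e^{-\psi}$ be a probability density with entropy $h$. Then
$$
\int\log\det(\nabla^2\psi)\,e^{-\psi}\le d\log(2\pi e)-2h .\tag{S.1}
$$
This is due to Artstein-Avidan et al. (2012). The form above, without smoothness assumptions, is Theorem 1 of Caglar et al. (2016).

*Pairwise bound* (Kolchinsky and Tracey, 2017). Suppose $T$ has density $p_j$ given $Y=j$, and the $p_j$ have a common support. Then
$$
I(Y;T)\le-\sum_jw_j\log\sum_kw_ke^{-D(p_j\|p_k)} .\tag{S.2}
$$
Indeed, convexity of the log-sum-exp function gives $\int p_j\log\sum_kw_k(p_k/p_j)\ge\log\sum_kw_ke^{-D(p_j\|p_k)}$. Averaging over $j$ yields (S.2).

*Reconstruction bound.* Suppose $Z$ is independent of $(Y,U,T)$, and the components of $T=(T_1,\ldots,T_d)$ are independent given $(Y,U)$. For any function $\hat M$ of $T$,
$$
\sum_{i=1}^dI(Y;T_i\mid U)\ \ge\ I(Y;X\mid U)-\frac12\sum_{i=1}^d\log\{1+E(M_i-\hat M_i)^2\}.\tag{S.3}
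$$
By conditional independence, the left side is at least $I(Y;T\mid U)$. By the chain rule, this is at least $I(Y;X\mid U)-I(Y;X\mid T,U)$. Finally,
$$
I(Y;X\mid T,U)=h(X\mid T,U)-h(Z)\le\sum_ih(X_i-\hat M_i)-h(Z),
$$
and $E(X_i-\hat M_i)^2=1+E(M_i-\hat M_i)^2$. The maximum entropy property gives (S.3).

**Proof of Lemma 1.** Let $\eta_j(x)=\alpha_j+c_j^Tx$ for every category $j$, and use $\eta_j$ as the logit of each nonfinal category. Then
$$
\log q_k\ \ge\ \eta_k-\sum_{j\preceq k}\log(1+e^{\eta_j})\ \ge\ \eta_k-\sum_{j\preceq k}e^{\eta_j}.
$$
The first inequality is an equality except for the last category, for which we have inserted a factor $\rho(\eta_k)\le1$. Put $A_j=\sum_{k\succeq j}w_ke^{c_j^T\mu_k}$. Taking expectations and exchanging the sums,
$$
E\log q_Y(X)\ge\sum_j\big\{w_j(\alpha_j+c_j^T\mu_j)-e^{\alpha_j+\|c_j\|^2/2}A_j\big\}.
$$
Choose $\alpha_j=\log(w_j/A_j)-\|c_j\|^2/2$ and subtract $\sum_jw_j\log w_j$. The result is (2.1). $\square$

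**Proof of Lemma 2.** Call the function $\Phi$. It is continuous, and is unchanged when a constant is added to every $f_j$. It therefore suffices to minimize over the closed set where $\min_jf_j=0$. If $f_k=0$, then $g(u)\ge\log w_k+\mu_k^Tu$. Because $Q$ has mean zero,
$$
\Phi\ge\log\min_kw_k+\sum_jw_jf_j
$$
on this set. The right side tends to infinity with $\max_jf_j$, so a global minimizer exists. At it, $0=\partial\Phi/\partial f_j=w_j-w_j\int r_j\,dQ$. $\square$

**Proof of Lemma 3.** The first inequality is $I(Y;X)\le I(Y;X,U)=K+\Delta$.

Let $C(u)=\operatorname{Cov}(M\mid U=u)$. Differentiating (2.2) shows that $C(u)=\nabla^2g(u)$. Because $\operatorname{Cov}(X\mid U)=\mathbf I_d+C(U)$,
$$
\Delta=h(X\mid U)-h(Z)\le\tfrac12E\log\det\{\mathbf I_d+C(U)\}.
$$
Given $Y=j$, the density of $U$ is $e^{-\psi_j}$, where
$$
\psi_j(u)=g(u)-\mu_j^Tu+\|u\|^2/(2t^2)+\text{constant}
$$
on $B$, and $\psi_j=+\infty$ elsewhere. This function is convex, with Hessian $C(u)+t^{-2}\mathbf I_d$ in the interior of $B$. Applying (S.1) and averaging over $j$,
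$$
\tfrac12E\log\det\{\mathbf I_d+t^2C(U)\}\le\tfrac d2\log(2\pi et^2)-h(U\mid Y)=K+\delta .
$$
To finish, apply $\log(1+x)\le\max(1,t^{-2})\log(1+t^2x)$, valid for $x\ge0$, to the eigenvalues of $C(U)$. $\square$

**Proof of Theorem 2.1.** Take $t=1$ and let $B$ have radius $R=\sqrt{2d}$. By Markov's inequality, $P(Z\in B)\ge1/2$. Hence
$$
h(Q)=\tfrac d2\log(2\pi)+\tfrac12E\|U\|^2+\log P(Z\in B)\ge\tfrac d2\log(2\pi)-\log2,
$$
so $\delta\le d/2+\log2$. Also, $EU=0$, $E\|U\|^2\le d$, and $f$ is $R$-Lipschitz.

Let $\Lambda_1,\ldots,\Lambda_d$ have the Laplace density $e^{-|x|}/2$, independently of each other and of $(Y,U,Z)$. With $\varphi_i$ as in (2.4), put $T_i=\varphi_i(M)+\Lambda_i$.

*Step one: the order $\sigma_i$ recovers the information in $(U,T_i)$.* By (2.2) and (2.3), the divergence from the law of $U$ given $Y=j$ to its law given $Y=k$ is
$$
D_{jk}=f_k-f_j-b_j^T(\mu_k-\mu_j).
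$$
The log ratio of two shifted Laplace densities is at most the absolute value of the shift. Therefore, if $p_j$ is the density of $(U,T_i)$ given $Y=j$,
$$
D(p_j\|p_k)\le D_{jk}+|\varphi_i(\mu_k)-\varphi_i(\mu_j)| .
$$
Use the order $\sigma_i$ and the slopes $c_j=b_j+v_i$. If $k\succeq j$, then $\varphi_i(\mu_k)\le\varphi_i(\mu_j)$, and so
$$
c_j^T(\mu_k-\mu_j)=\varphi_i(\mu_k)-\varphi_i(\mu_j)-D_{jk}\le-D(p_j\|p_k).
$$
Insert this into (2.1), extend the inner sum to all $k$, and apply (S.2). This gives
$$
G_{\sigma_i}\ge I(Y;U,T_i)-\tfrac12E\|b_Y+v_i\|^2-1 .
$$
Now $Eb_Y=0$, $E\|b_Y\|^2\le d$ and $\|v_i\|^2\le2d+2R+2$. Thus
$$
G_{\sigma_i}\ge K+I(Y;T_i\mid U)-\tfrac32d-R-2 .\tag{S.4}
$$

*Step two: together, the $T_i$ nearly determine $M$.* For $i\ge2$, put
$$
\hat M_i=T_i-T_1=M_i+\Lambda_i-\Lambda_1,
$$
so that $E(\hat M_i-M_i)^2=4$. The function $\varphi_1$ increases at rate at least $(R+1)-R=1$ in its first coordinate. Hence the equation $\varphi_1(\hat M_1,\hat M_2,\ldots,\hat M_d)=T_1$ defines a unique $\hat M_1$. Because $\varphi_1$ is $R$-Lipschitz in its other coordinates,
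$$
|\hat M_1-M_1|\le|T_1-\varphi_1(M_1,\hat M_2,\ldots,\hat M_d)|\le|\Lambda_1|+R\Big\{\sum_{i\ge2}(\hat M_i-M_i)^2\Big\}^{1/2}.
$$
It follows that $1+E(\hat M_1-M_1)^2\le5+16d(d-1)\le16d^2$. The subtracted term in (S.3) is then at most $\log(4d)+\frac{d-1}2\log5\le2d$. Consequently,
$$
\max_iI(Y;T_i\mid U)\ge\Delta/d-2 .\tag{S.5}
$$

*Step three: combining the bounds.* By Lemma 3,
$$
K+\frac\Delta d=\frac{d+1}{2d}(K+\Delta)+\frac{d-1}{2d}(K-\Delta)\ge\frac{d+1}{2d}\,\mathcal I-\frac d4-\frac{\log2}2 .
$$
With (S.4) and (S.5), this gives
$$
\max_iG_{\sigma_i}\ge\frac{d+1}{2d}\,\mathcal I-\frac74d-R-4-\frac{\log2}2 .
$$
Because $R=\sqrt{2d}\le d/4+2$, the theorem follows. $\square$

**Proof of Theorem 2.2.** We take the order from one value of $t$ and the slopes from another.

Take $B=\mathbb R^d$, so that $\delta=0$ and $V=U/t$ is standard normal. Write $P_t$ for the joint law of $(Y,V)$ and $E_t$ for its expectation. Likewise, write $f_{j,t}$, $g_t$, $r_{j,t}$ and $K_t$. By Lemma 3,
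$$
K_t\ge\gamma(t)\,\mathcal I,\qquad\gamma(t)=\min\Big\{\frac12,\frac{t^2}{1+t^2}\Big\}.
$$
Put $S_t=\sum_jw_jf_{j,t}+Eg_t(tV)$. All the laws $P_s$ have the same two marginals, so
$$
E_s\log r_{Y,t}(tV)=tE_s(M^TV)-S_t .
$$
For $s=t$, the left side is $K_t$. In general, it is $K_s-D(P_s\|P_t)\le K_s$. Thus
$$
tE_t(M^TV)=S_t+K_t,\qquad \frac{S_t}t\ge E_s(M^TV)-\frac{K_s}t=\frac{S_s}s+K_s\Big(\frac1s-\frac1t\Big).\tag{S.6}
$$
Sum the last inequality over consecutive points $s<t$ of a partition of $[1/2,2]$, use $K_s\ge\gamma(s)\mathcal I$, and refine the partition. We obtain
$$
\frac{S_2}2-2S_{1/2}\ge\mathcal I\int_{1/2}^2\frac{\gamma(s)}{s^2}\,ds=\Big(\arctan\frac13+\frac14\Big)\mathcal I\ge\frac47\,\mathcal I .\tag{S.7}
$$

Now order the categories by decreasing $f_{j,1/2}$, and let $c_j=\frac12E_2(V\mid Y=j)$. Because $f_{k,1/2}\le f_{j,1/2}$ for $k\succeq j$,
$$
\log\sum_{k\succeq j}w_ke^{c_j^T\mu_k}\le f_{j,1/2}+g_{1/2}(c_j).
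$$
By Jensen's inequality, $\sum_jw_jg_{1/2}(c_j)\le Eg_{1/2}(V/2)$. Lemma 1 therefore gives
$$
G^*\ge\sum_jw_jc_j^T\mu_j-S_{1/2}-\frac12\sum_jw_j\|c_j\|^2-1 .
$$
By (S.6), the first sum equals $(S_2+K_2)/4$. A distribution with mean $b$ has divergence at least $\|b\|^2/2$ from the standard normal. Applying this to $V$ given $Y=j$ under $P_2$ yields $\frac12\sum_jw_j\|c_j\|^2\le K_2/4$. Hence $G^*\ge S_2/4-S_{1/2}-1$, and (S.7) completes the proof. $\square$

**Proof of Corollary 1.** For a fixed order, the log-likelihood is a sum of $J-1$ binary logistic log-likelihoods with separate parameters. In each of them, both outcome groups have covariate densities that are positive everywhere and have finite means. The expected log-likelihood is therefore finite and strictly concave, and tends to $-\infty$ as the parameter norm grows.

By the strong law, the average log-likelihood converges almost surely on a countable dense set of parameters. By concavity, it converges uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Thus the maximum likelihood estimate eventually exists and converges to the population maximizer. Its gain converges to $G_\sigma$, and the maximized average log-likelihood converges to $G_\sigma+\sum_jw_j\log w_j$.

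There are finitely many orders, all with the same number of parameters. So the AIC and BIC eventually select only orders with $G_\sigma=G^*$. $\square$

**Proof of Theorem 2.3.** Let $\Lambda_1,\ldots,\Lambda_d$ be independent noise variables with mean zero and variance $s^2$. Apply (S.3) with $U$ constant and $\hat M=T=M+\Lambda$. For some coordinate $i$,
$$
I(Y;M_i+\Lambda_i)\ge\mathcal I/d-\tfrac12\log(1+s^2).\tag{S.8}
$$

*Continuation-ratio model.* Take Laplace noise, with $s^2=2$. Order the categories by decreasing $\mu_{ji}$, and let every $c_j$ equal $e_i$. For $k\succeq j$, we have $c_j^T(\mu_k-\mu_j)=-|\mu_{ki}-\mu_{ji}|$. As in step one above, Lemma 1 and (S.2) give a gain of at least $I(Y;M_i+\Lambda_i)-3/2\ge\mathcal I/d-3$.

*Cumulative model.* Take standard logistic noise, with density $\lambda=\rho'$. Then
$$
s^2=\pi^2/3,\qquad h(\Lambda_i)=2,\qquad E|\Lambda_i|=\log4,\qquad\lambda(x)\ge e^{-|x|}/4 .
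$$
Label the categories by increasing $\mu_{ji}$. Let $p$ be the density of $M_i+\Lambda_i$, and choose $-\infty=a_0<a_1<\cdots<a_J=\infty$ with $\int_{a_{j-1}}^{a_j}p=w_j$. Then
$$
q_j(x)=\int_{a_{j-1}}^{a_j}\lambda(y-x_i)\,dy
$$
is a cumulative po model. Given $Y=j$, draw $W$ from the density $p/w_j$ on $(a_{j-1},a_j)$, independently of $Z$. The marginal density of $W$ is $p$. By Jensen's inequality,
$$
G(q)\ge E\log\frac{\lambda(W-X_i)}{p(W)}\ge h(p)-E|W-M_i|-E|Z_i|-\log4 .
$$
The pair $(M_i,W)$ is the monotone coupling of its marginals, which minimizes the mean absolute difference. Hence $E|W-M_i|\le E|\Lambda_i|$. Also, $h(p)=I(Y;M_i+\Lambda_i)+2$. Thus $G(q)\ge I(Y;M_i+\Lambda_i)-1.6$, which is at least $\mathcal I/d-3$ by (S.8). $\square$

**Proof of Lemma 4.** Center the ball at the origin, and let $d_i(y)=\min_{k\ge i}\|y-z_k\|$. Then $d_1\le\cdots\le d_m\le d_1+2L$.

For $i<m$, consider the cylinder of points
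$$
y=z_i+su_i+\xi,\qquad L\le s\le2L,\quad\xi\perp u_i,\quad\|\xi\|\le\sqrt L .
$$
It lies in the ball of radius $4L$. Its volume is $\omega_{d-1}L^{(d+1)/2}$, where $\omega_k$ is the volume of the unit ball in $\mathbb R^k$ and $\omega_0=1$. On this cylinder,
$$
d_i(y)\le\sqrt{s^2+L}\le s+\tfrac12,\qquad d_{i+1}(y)\ge\min_{k>i}u_i^T(y-z_k)\ge s+1 .
$$
Integrating $\sum_{i<m}(d_{i+1}-d_i)\le2L$ over the ball of radius $4L$ gives
$$
\tfrac12(m-1)\,\omega_{d-1}L^{(d+1)/2}\le2L\,\omega_d(4L)^d .
$$
Because $\omega_d\le2\omega_{d-1}$, we have $m-1\le8\cdot4^dL^{(d+1)/2}$. $\square$

**Proof of Theorem 3.1.** Fix any continuation-ratio model $q$, and label the categories so that its order is the identity. Write
$$
\eta_j(x)=a_j+\beta_j^Tx,\qquad\rho_j=\rho(\eta_j(\mu_j))\quad(j<J),\qquad\rho_J=1,
$$
and let $\ell_j=E\{\log q_j(X)\mid Y=j\}$. By Jensen's inequality,
$$
G(q)=\sum_jw_j\log(e^{\ell_j}/w_j)\le\log\sum_je^{\ell_j}.\tag{S.9}
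$$

For $l<j$, say that $l$ *blocks* $j$ if $\beta_l^T(\mu_l-\mu_j)\le\|\beta_l\|$. In that case, given $Y=j$, we have $\eta_l(X)\ge\eta_l(\mu_l)$ whenever $\beta_l^TZ\ge\|\beta_l\|$. This event has probability at least $p_0=P(Z_1\ge1)>0.158$. Because $\log(1-x)\le-x$,
$$
E[\log\{1-\rho(\eta_l(X))\}\mid Y=j]\le-p_0\rho_l .
$$
The other earlier categories contribute nonpositive terms to $\ell_j$. The contribution of category $j$ itself is at most $\log\rho_j$, by concavity of $\log\rho$. Hence
$$
e^{\ell_j}\le\rho_j\exp\Big(-p_0\sum_{l\text{ blocks }j}\rho_l\Big).\tag{S.10}
$$

Now mark each category $j$ independently, with probability
$$
1-e^{-p_0\rho_j}\ge(1-e^{-p_0})\rho_j\ge\rho_j/7 .
$$
Keep $j$ if it is marked and no marked category blocks it. By independence and (S.10), category $j$ is kept with probability at least $e^{\ell_j}/7$.

If $l<j$ are both kept, then $l$ does not block $j$. Thus $\beta_l\ne0$ and $(\beta_l/\|\beta_l\|)^T(\mu_l-\mu_j)>1$. The means of the kept categories therefore satisfy the hypothesis of Lemma 4. Taking the expectation of their number,
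$$
\sum_je^{\ell_j}\le63\cdot4^dL^{(d+1)/2}.
$$
The theorem follows from (S.9), because $\log63+d\log4\le2d+5$. $\square$

**Proof of Corollary 2.** Substitute $\log L\le(\mathcal I+c)/d$ into Theorem 3.1, and combine the result with Theorem 2.1. $\square$

**Proof of Theorem 4.1.** *Part 1.* We have $\mathcal I\le\log J=d\log n$. The coordinates of $X$ are independent. With $\phi$ the standard normal density, each has density
$$
n^{-1}\sum_{k=1}^n\phi(x-k)\le\{1+\phi(0)\}/n<1.4/n .
$$
Hence $\mathcal I=h(X)-h(Z)\ge d\{\log(n/1.4)-\frac12\log(2\pi e)\}\ge d\log n-2d$.

*Part 2.* Apply Corollary 2 with $L=n\sqrt d$ and $c=2d+\frac d2\log d$, and use part 1.

*Part 3.* A po model depends on $x$ only through $u^Tx$, for some unit vector $u$. Its gain is therefore at most
$$
I(Y;u^TX)\le\tfrac12\log\{1+\operatorname{Var}(u^TM)\}=\tfrac12\log\{1+(n^2-1)/12\}\le\log n .
$$

*Part 4.* Fix an order and parameter values. For a nonfinal category $j$, let $\eta_j$ be its logit, let $\rho_j=\rho(\eta_j(\mu_j))$, and let $m_j$ be the number of $k\succeq j$ with $\eta_j(\mu_k)\ge\eta_j(\mu_j)$. For the last category, put $m_j=1$. Both $\log\rho$ and $\log(1-\rho)$ are concave and nonpositive. Thus the terms of $E\log q_Y(X)$ involving $\eta_j$ sum to at most
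$$
J^{-1}\log\{\rho_j(1-\rho_j)^{m_j-1}\}\le-J^{-1}\log m_j .
$$
It follows that $G(q)\le J^{-1}\sum_j\log(J/m_j)$.

For $s\in\{-1,1\}^d$, define the box
$$
A_{js}=\{k:s_i(\mu_{ki}-\mu_{ji})\ge0\text{ for all }i\}.
$$
Let $F_{js}$ be the proportion of its elements that satisfy $k\succeq j$. Every closed half-space with $\mu_j$ on its boundary contains all the means in one of these boxes. Therefore, writing $\tau(a)=\min(a,n+1-a)$,
$$
m_j\ge\Big(\min_sF_{js}\Big)\prod_{i=1}^d\tau(\mu_{ji}).
$$
This also holds for the last category. The right side does not depend on the parameters, so
$$
G_\sigma\le\frac1J\sum_j\Big\{-\log\min_sF_{js}+\sum_{i=1}^d\log\frac n{\tau(\mu_{ji})}\Big\}.
$$

Under a uniformly random order, $|A_{js}|F_{js}$ is uniform on $\{1,\ldots,|A_{js}|\}$. By the union bound, $P(\min_sF_{js}\le x)\le2^dx$. Integrating gives $E(-\log\min_sF_{js})\le d\log2+1$.

Finally, $\prod_{a=1}^n\tau(a)\ge n!/2^n\ge\{n/(2e)\}^n$. The average of $\log\{n/\tau(a)\}$ over $a$ is thus at most $1+\log2$. We conclude that the average of $G_\sigma$ is at most $d(1+2\log2)+1\le3d+1$. $\square$

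**Proof of Corollary 3.** Let $X_0=\mu_Y+Z$, with $Z$ standard normal and independent of $(X,Y)$. The proof of Lemma 1 uses only the conditional means and an upper bound on the moment generating functions, so (2.1) holds for $X$. The proof of Theorem 2.1 bounds (2.1) from below in terms of the $w_j$ and $\mu_j$ alone. Hence
$$
G^*\ge\frac{d+1}{2d}I(Y;X_0)-2d-7 .
$$
Each coordinate of $X-X_0$ has variance at most $2$, and $h(X\mid Y,X_0)=h(X\mid Y)\ge-d\log\kappa$. Therefore
$$
0\le I(Y;X\mid X_0)\le h(X-X_0)-h(X\mid Y)\le\tfrac d2\log(4\pi e)+d\log\kappa\le d\log(6\kappa).
$$
The corollary follows from $I(Y;X)\le I(Y;X_0)+I(Y;X\mid X_0)$. $\square$

**Proof of Theorem 4.2.** By symmetry, $w_j=1/J$. The largest coordinate of $X$ is almost surely unique. By dominated convergence, the conditional entropy of $Y$ given $X$ tends to zero as $s\to\infty$. This proves the first statement.

Consider a continuation-ratio model with gain greater than $-\infty$. Let category $j$ have slope $\beta$, and suppose two distinct categories $k$ and $l$ come after it. On the cone $C_j=\{x:x_j=\max_ix_i\}$, we have $P(Y=j\mid X=x)\ge1/J$.

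Suppose $\beta^Tx<0$ somewhere in $C_j$. Then $\beta^Tx\le-\varepsilon\|x\|$ on a nonempty open subcone, for some $\varepsilon>0$. Because $X$ is spherically symmetric with $E\|X\|=\infty$, the gain would be $-\infty$. Hence $\beta^Tx\ge0$ on $C_j$. The same argument shows that $\beta^Tx\le0$ on $C_k$ and on $C_l$.

For every $i$, the vector $-e_i$ lies in $C_k\cup C_l$, so all coordinates of $\beta$ are nonnegative. The vector $-(1,\ldots,1)^T$ lies in $C_j$, so their sum is nonpositive. Thus $\beta=0$.

The gain is a sum over the $J-1$ logits, each compared with its best constant value. The first $J-2$ logits are constant and contribute at most zero. The last distinguishes two equally likely categories of total probability $2/J$, and contributes at most $(2/J)\log2$. $\square$
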